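# MAP estimation in Binary MRFs via Odd Clique Minors

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized polynomial time algorithm for MAP estimation in binary MRFs with arbitrary pairwise potentials. The energy of its labeling exceeds the standard LP bound by at most $O(\sqrt{\log h})$ times the excess of the optimum. Here $h$ is the order of the largest odd clique minor of the graph, with edges signed according to submodularity. The Bipartite Multi-cut relaxations give factors $O(\log k)$ and $O(\sqrt{\log k}\log\log k)$ above a weaker lower bound, where $k$ counts the variables adjacent to non-submodular edges. We have $h\le k+2$, and $h$ can be constant when $k$ is linear in the number of variables. The same argument replaces $n$ by $h$ in the $O(\sqrt{\log n})$ guarantees for Min 2CNF Deletion and weighted odd cycle transversal.

## 1 Introduction

A binary pairwise Markov Random Field (MRF) on a graph $G=(V,\mathcal E)$ gives each labeling $\mathbf x\in\{0,1\}^n$ the energy

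$$E(\mathbf x)=\sum_{i\in V}\theta_i(x_i)+\sum_{ij\in\mathcal E}\theta_{ij}(x_i,x_j)+\theta_{const}.\tag{1}$$

MAP estimation is the NP-hard problem of finding a labeling of least energy $E^*$. The standard lower bound is the value $L$ of the LP relaxation over locally consistent node and edge marginals, also called the roof dual bound [3, 4]. It equals $E^*$ when all edges are submodular.

Reddi, Sarawagi and Vishwanathan [1] bound the error in terms of the number $k$ of variables adjacent to non-submodular edges. They make the potentials symmetric and zero-normalized, which leaves a constant $\theta_{sym}\le L$, and reduce the problem to Bipartite Multi-cut [2]. This approximates $E-\theta_{sym}$ within $O(\log k)$ by an LP, which they solve combinatorially, and within $O(\sqrt{\log k}\log\log k)$ by a semi-definite program (SDP).

This guarantee has two limitations. First, $k$ is linear in $n$ already for a grid with random signs. Second, as [1] points out, the constant left behind can make the guarantee meaningless. For example,

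$$w[x_1=1,x_2=0]=\tfrac w2\big([x_1\ne x_2]+[x_1=1]+[x_2=0]\big)-\tfrac w2 .$$

Adding this term on two new variables lowers $\theta_{sym}$ by $w/2$ and changes neither $E^*$ nor $L$.

Other results address one limitation at a time. Minimizing $E-L$ is an instance of Min 2CNF Deletion. Agarwal, Charikar, Makarychev and Makarychev [5], building on [6], approximate it within $O(\sqrt{\log n})$, and directed multi-cut algorithms give $O(\log k\log\log k)$ [7, 8]. If $G$ has no $K_t$ minor, the decompositions of Conroy and Filtser [9] round the LP of [1] within $O(\log t)$, but this ignores the signs of the edges and concerns $E-\theta_{sym}$. Signs enter through Guenin's theorem [10], which was applied to MRFs in [11]: cycle constraints are exact if the signed graph, with an extra vertex for the node potentials, has no odd $K_5$ minor.

In this paper we find, for every binary pairwise MRF, a labeling with

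$$E(\mathbf x)-L\;\le\;O\big(\sqrt{\log h}\big)\,(E^*-L),\tag{2}$$

where $h$ is the order of the largest odd clique minor (Theorem 8). The algorithm is not told $h$, and its expected running time is a fixed polynomial in the input size. Inequality (2) implies the same inequality with $L$ replaced by any smaller number. It therefore covers $E-\theta_{sym}$, and it covers $E$ itself when all terms of (1) are non-negative. Up to an additive constant, $h$ is at most each of $k$, $n$ and $t$, so (2) implies all the approximation factors above.

The main step is a metric decomposition of signed graphs with no large odd clique minor (Section 3). Such graphs can be dense and can contain arbitrary submodular parts. Section 4 uses the decomposition to round the SDP of [5].

## 2 MAP estimation as a directed Bipartite Multi-cut

Let $J_{ij}=\theta_{ij}(0,1)+\theta_{ij}(1,0)-\theta_{ij}(0,0)-\theta_{ij}(1,1)$, which is invariant under reparameterization. Call an edge *positive* if $J_{ij}>0$ and *negative* if $J_{ij}<0$. Edges with $J_{ij}=0$ are absorbed into the node potentials. The signed graphs below may have parallel edges but no loops.

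The sign of a walk is the product of the signs of its edges, and a negative cycle is *frustrated*. *Flipping* a vertex changes the signs of its edges. A graph without frustrated cycles is *balanced*. Equivalently, it has a *consistent* labeling, one that agrees across positive edges and differs across negative edges.

### 2.1 Graph construction of [3]

The graph $H$ has two *literals* $i_0,i_1$ for each variable $i$, and $i_s$ is true when $x_i=s$. We write $\bar p$ for the other literal of the same variable as $p$, and $\bar S=\{\bar p:p\in S\}$. A positive edge $ij$ gives the edges $i_0j_0$ and $i_1j_1$. A negative edge gives $i_0j_1$ and $i_1j_0$. Thus a walk from $i$ to $j$ lifts to a walk from $i_s$ to $j_s$ if it is positive, and from $i_s$ to $j_{1-s}$ if it is negative.

By LP duality we can compute a reparameterization with non-negative potentials and constant term $L$ [3, 4]. Move the row minima, and then the column minima, of each edge table into the node potentials. Every row and column now contains a zero, so one of the two diagonals vanishes. It is the main diagonal for a positive edge and the other diagonal for a negative edge. Hence $E-L$ has the form

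$$\Phi(\mathbf x)=\sum_p c_p[p\text{ true}]+\sum_{(p,Q)}w_{p,Q}\,[p\text{ true and some }q\in Q\text{ false}],\tag{3}$$

where $c,w\ge0$ and each $Q$ is a nonempty set of neighbors of $p$ in $H$. Pairwise models need only $|Q|=1$. Larger sets are used in Section 4.3.

### 2.2 SDP relaxation

Following [5], take a unit vector $y_\top$ and unit vectors $y_p$ with $y_{\bar p}=-y_p$. Require that $\ell(p,q)=\|y_p-y_q\|^2/4$ satisfies the triangle inequality on the literals and $\top$. Put

$$b(p)=\tfrac12\langle y_p,y_\top\rangle=\tfrac12-\ell(p,\top),\qquad d(p,Q)=\max_{q\in Q}\tfrac12\big(\ell(p,q)+b(p)-b(q)\big)\ge0 .$$

The relaxation is

$$\mathrm{SDP}=\min\ \sum_p c_p\big(\tfrac12+b(p)\big)+\sum_{(p,Q)}w_{p,Q}\,d(p,Q).\tag{4}$$

Setting $y_p=y_\top$ for the true literals of a labeling shows that $\mathrm{SDP}\le\min\Phi$. As usual we treat (4) as solved exactly. An exponentially small additive error is harmless, since for rational inputs the nonzero values of $\Phi$ are at least $2^{-\mathrm{poly}}$.

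### 2.3 Replacing the number of terminals by odd minors

An *odd $K_t$ minor* consists of $t$ disjoint trees and an edge joining each pair of them, such that after some flips all tree edges are positive and all joining edges are negative. Negative joining paths serve equally well if their interiors are disjoint from each other and from the trees, because each interior can be flipped and absorbed into a tree. Let $h$ be the largest $t$ for which $G$ has an odd $K_t$ minor, with the convention $h\ge3$.

Any three of the trees and their joining edges contain a frustrated cycle. So if $k\ge1$ vertices meet all frustrated cycles, then $h\le k+2$. This applies to the terminal set of [1] under every choice of flips.

The parameter $h$ can be much smaller than both $k$ and the order of the largest ordinary clique minor. Take any submodular model, attach a separate planar model with arbitrary signs at each vertex, and add ten variables with arbitrary edges. Then $h\le14$.

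To subdivide an edge, we replace it by a path of the same sign. This creates no odd $K_t$ minor for $t\ge4$. Indeed, a vertex of degree two cannot be a whole tree of the minor, so it is unused or can be contracted along a tree edge.

## 3 Combinatorial decomposition

In this section $G$ is any signed graph with non-negative edge lengths, which $H$ inherits. Fix $t\ge4$ and $\Delta>0$, and put

$$m=\tbinom t2,\qquad r=2t^3,\qquad\gamma=\Delta/r .$$

We assume that every edge has length at most $\gamma$ and every frustrated cycle has length more than $\Delta$.

### 3.1 Cop decompositions of minor-free graphs

The cop decomposition of Abraham et al. [12] keeps a list of connected sets surrounding the current component. It repeatedly removes a union of shortest paths adjacent to all of them. Chang et al. [13] let the remaining sets grow when one is cut off. Conroy and Filtser [9] turn the result into a cover by small clusters with polynomial overlap. Our hub and drop steps come from [12] and [13], and our levels play the role of the recursion in [9].

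In those papers the list is short because its sets form a clique minor. Our graphs can have arbitrarily large clique minors. We keep the list short by periodically finding a balanced set and splitting the component along it.

### 3.2 Finding a balanced set

For a set $A$ of terminals, an *$A$-path* joins two distinct terminals and has no terminal in its interior. The first lemma is known [14, 15]. We recall the matching proof to show that it is algorithmic.

**Lemma 1** *In a signed graph $\Gamma$ one can find in polynomial time either $m$ disjoint negative $A$-paths or a set $Z$ of at most $2m-2$ vertices meeting all negative $A$-paths.*

PROOF Subdivide each positive edge once, so that the negative $A$-paths are those with an odd number of edges. A subdividing vertex in $Z$ can later be replaced by a neighbor. Add a disjoint copy of $\Gamma-A$ and join each non-terminal to its copy. These edges form a matching $M$ whose augmenting paths correspond to the odd $A$-paths. A matching of size $|M|+m$ therefore gives the $m$ paths.

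Otherwise Edmonds' algorithm gives a Tutte–Berge set $S$ with $|S|+\sum_K\lfloor|K|/2\rfloor\le|M|+m-1$, where $K$ ranges over the components left by deleting $S$. Let $s$ count the terminals and $M$-edges inside $S$. Let $e_K$ count the vertices of $K$ that $M$ does not match within $K$. The left side equals $|M|+s+\sum_K\lfloor e_K/2\rfloor$.

Delete the terminals and the ends of the edges counted by $s$. In each $K$ with $e_K\ge2$, delete all but one of the $e_K$ vertices, together with their $M$-partners. This removes the copies of at most $2m-2$ vertices of $\Gamma$, which form $Z$. The Tutte–Berge bound given by the remains of $S$ and of the sets $K$ equals the size of the remaining matching. So no augmenting path is left. ∎

Geelen et al. [14] showed that a large clique minor yields either an odd clique minor or, after a few deletions, a bipartite block. We need a variant in which the number of deletions does not depend on the length of the list.

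**Lemma 2** *Let $C,A_1,\dots,A_s,T_1,\dots,T_{t^2}$ be disjoint nonempty connected vertex sets, with every $A_i$ adjacent to every $T_j$. In polynomial time one can find an odd $K_t$ minor, or sets $\emptyset\ne X\subseteq C$, $B\subseteq C\setminus X$ and $I\subseteq\{1,\dots,s\}$ such that*

1. *$|X|+|I|\le t^3/2$ and $G[B]$ is balanced;*
2. *each component of $G[C\setminus(X\cup B)]$ has at most one neighbor in $B$, and is adjacent to at most one $A_i$ with $i\notin I$.*

PROOF Flip vertices so that each $A_i$ and each $T_j$ has a positive spanning tree. Choose an edge between $A_i$ and $T_j$, and let $\sigma_{ij}$ be its sign. Call $j,j'$ *far* if $\sigma_{ij}\sigma_{ij'}$ takes each of its two values for at least $m$ indices $i$. Greedily choose a maximal family of pairwise far indices. If it has at least $t$ members, we can join each pair of $t$ of the sets $T_j$ by a negative path through a different $A_i$. This is an odd $K_t$ minor.

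Otherwise some member is not far from at least $t$ of the $t^2$ indices, itself included. Number $t$ of these $1,\dots,t$, with that member first. For $2\le j\le t$, flip all of $T_j$ if necessary so that $\sigma_{ij}=\sigma_{i1}$ for all but at most $m-1$ indices $i$. Then flip whole sets $A_i$ so that every $\sigma_{i1}$ is positive. Outside a set $I_0$ of at most $(t-1)(m-1)$ indices, all of $\sigma_{i1},\dots,\sigma_{it}$ are positive.

Take the subgraph induced by $C$ and the sets $A_i$ with $i\notin I_0$. Contract each of these $A_i$ to a terminal and delete loops, obtaining $\Gamma$. Apply Lemma 1. A negative path between terminals extends to a negative path between any prescribed two of $T_1,\dots,T_t$. So $m$ disjoint such paths give an odd $K_t$ minor.

Otherwise let $X=Z\cap C$, and let $I$ consist of $I_0$ and the indices of the terminals in $Z$. Then $|X|+|I|\le(t+1)(m-1)\le t^3/2-1$. Add two vertices $z,z'$ to $\Gamma-Z$, joined by positive edges to each other and to all remaining terminals. Let $B^+$ be the block containing the edge $zz'$. It contains all remaining terminals.

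Every cycle through $zz'$ is positive, because its part in $\Gamma-Z$ splits at the terminals into positive paths. If $B^+$ contained a frustrated cycle, Menger's theorem would give two disjoint paths to it from $z$ and $z'$. One of its two arcs would then complete a negative cycle through $zz'$. Hence $B^+$ is balanced.

Put $B=V(B^+)\cap C$. A component left by deleting a block has at most one neighbor in that block, which gives property 2. If $X$ is empty, put any vertex of $C$ into $X$ and remove it from $B$. This preserves both properties. ∎

### 3.3 Building the decomposition

We build a rooted tree. A node $a$ carries vertex sets $U_a\subseteq C_a$ and a list $(A_1,\dots,A_{n_a})$ of vertex sets, called *entries*. The root has $U_a=C_a=V$ and an empty list.

To each component $C$ of $G[U_a]$ we apply one of four steps, starting from a copy of the list of $a$. The first three create one child $a'$, with $C_{a'}=C$. In all four, $U_{a'}$ is $C_{a'}$ minus the vertices just put into the list.

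- **Drop.** Choose an entry $A_j$ with no neighbor in $C$. Consider the vertices of $C$ reachable from $A_{j+1}\cup\dots\cup A_{n_a}$ by a path of length at most $2\gamma$ that lies in $C$ after its first vertex. Add them to those entries along a shortest path forest. Remove $A_j$ from the list.
- **Hub.** All entries have neighbors in $C$. Choose $v\in C$, and for each entry a shortest path in $G[C]$ from $v$ to a neighbor of that entry. Append the union of $\{v\}$ and these paths. We call this union a *hub*.
- **Pin.** Apply Lemma 2 to $C$, as specified below. Append each vertex of $X$ as a singleton entry.
- **Split.** Let $B_C=B\cap C$, with $B$ from the preceding pin step. If this is empty, let $B_C$ consist of any one vertex of $C$. Each component of $G[C\setminus B_C]$ has exactly one neighbor in $B_C$. For each $v\in B_C$ create a child whose set $C_{a'}$ consists of $v$ and the components adjacent to it, and append $\{v\}$ to its list.

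Along each branch the steps come in *epochs*, each consisting of $t^2$ hub steps, a pin step and a split step. Whenever a hub step is due, drop steps are made first until it is applicable.

In a pin step, the sets $T_j$ are the hubs of the current epoch as originally created, including any that have been dropped. The sets $A_i$ are the *old* entries, that is, the entries of the current list appended in earlier epochs. If Lemma 2 returns an odd $K_t$ minor, we stop.

The *domain* $\mathrm{dom}(A)$ of an entry is the set $C_{a'}$ of the node where it was appended. Its *skeleton* is the family of paths from its hub step, or the one-vertex path if it began as a singleton.

**Lemma 3** *The construction is well defined and takes polynomial time. At every node $a$:*

1. *The entries are connected, pairwise disjoint and disjoint from $U_a$. They cover $C_a\setminus U_a$ and all neighbors of $U_a$ outside $U_a$.*
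2. *$n_a\le r$.*
3. *Each entry $A$ satisfies $A\cup C_a\subseteq\mathrm{dom}(A)$. In $G[\mathrm{dom}(A)]$, its skeleton consists of at most $r$ shortest paths, and every vertex of $A$ is within $2\Delta$ of the skeleton.*

PROOF Each step preserves property 1. For a split, this uses that an edge between two different children has both ends in $B_C$.

An old entry was on the list at every hub step of the epoch, so it is adjacent to all the hubs. It is disjoint from them, because entries grow only into the current component, from which the hubs have been removed. So Lemma 2 applies.

After the split, each component is adjacent to at most $|I|+1$ of the old entries. The other old entries cannot grow into it and are dropped before the next hub step. At that step the list has at most $|I|+1+t^2+|X|+1\le t^3$ entries. An epoch appends at most $t^2+t^3/2+1\le t^3$ entries, which proves property 2.

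An entry grows only in a drop step that lowers its position, and then by at most $2\gamma$. Its total growth is therefore at most $2\gamma r=2\Delta$, which proves property 3.

Every appended entry removes a vertex, and every drop removes an entry. So the depth is at most $2|V|$. Nodes of equal depth have disjoint nonempty sets $C_a$, so the tree has polynomial size. ∎

### 3.4 Choosing centers

The *level* of a non-root node is the first list position changed in creating it. It is $j$ for a drop of $A_j$. For the other steps it is one more than the length of the parent's list. Levels lie in $\{1,\dots,r\}$.

The nodes with $u\in C_a$ form a path from the root, the *branch* of $u$, which ends at a node with $u\notin U_a$. Along this branch

$$\rho_a(u)=\mathrm{dist}_G(u,V\setminus U_a)$$

is non-increasing, from $\infty$ to $0$. Let $\mathcal I(u)$ be the subpath from the first node with $\rho_a(u)\le2\Delta$ to the first node with $\rho_a(u)\le\Delta$, both included. Choose a node $a(u)$ of minimum level in $\mathcal I(u)$.

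On each skeleton path, greedily mark vertices more than $\Delta$ apart so that every vertex of the path is within $\Delta$ of a mark. Follow a shortest path from $u$ to its first vertex outside $U_{a(u)}$. By Lemma 3, that vertex lies in an entry $A$ of the list of $a(u)$, and the path lies in $\mathrm{dom}(A)$. So some mark on the skeleton of $A$ is within $2\Delta+2\Delta+\Delta=5\Delta$ of $u$ in $G[\mathrm{dom}(A)]$. This mark is the *center* $\pi(u)$.

**Lemma 4** *At most $5r$ nodes of $\mathcal I(u)$ have the minimum level.*

PROOF Let $j$ be that level. Let $a_0$ be the first node of $\mathcal I(u)$ and $a^-$ its parent. Fix a path $P$ of length at most $2\Delta$ from $u$ to $V\setminus U_{a_0}$. Since $\rho_{a^-}(u)>2\Delta$, the path lies in $U_{a^-}$. The first $j-1$ entries are unchanged from $a^-$ throughout $\mathcal I(u)$, so they avoid $P$.

For $a\in\mathcal I(u)$, let $z_a$ be the first vertex of $P$ outside $U_a$, and let $\lambda_a$ be the length of $P$ up to $z_a$. Then $\lambda_a\le2\Delta$, and $\lambda_a$ does not increase along the branch.

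Let $a'\in\mathcal I(u)\setminus\{a_0\}$ be a drop node of level $j$, with parent $a$. The part of $P$ before $z_a$ is nonempty and lies in $C_{a'}$. So $z_a$ belongs to an entry adjacent to $C_{a'}$. That entry is neither one of the first $j-1$ nor the dropped one, so its position exceeds $j$.

The step therefore removes every earlier vertex of $P$ within $2\gamma$ of $z_a$ along $P$. As edges have length at most $\gamma$, either $u$ is removed or $\lambda_{a'}<\lambda_a-\gamma$. Hence $\mathcal I(u)$ has at most $2r+2$ drop nodes of level $j$.

Between two other nodes of level $j$, the list must shrink from $j$ entries to $j-1$. This takes a drop of level at most $j$, and hence of level exactly $j$. The total is at most $4r+5\le5r$. ∎

**Theorem 5** *In polynomial time one can find an odd $K_t$ minor of $G$, or a set $D$ of literals and a map $\pi:V\to V$ such that*

1. *$\mathrm{dist}_G(u,\pi(u))\le5\Delta$ for all $u$;*
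2. *$\mathrm{dist}_H(D,\bar D)>\Delta/2$;*
3. *if $G'$ is obtained by deleting the variables of $D$, then $\pi$ takes at most $110r^4$ values on each ball of radius $\Delta/4$ in $G'$.*

PROOF Property 1 was shown above. For each split step, fix a consistent labeling of the balanced graph $G[B_C]$. Call $v\in B_C$ *deep* if $\mathrm{dist}_G(v,V\setminus C)>\Delta/2$. The branch of $v$ ends with this step, so $v$ belongs to only one set $B_C$. Let $D$ consist of the true literals of the deep vertices.

*Property 2.* Suppose a walk of length at most $\Delta/2$ joins $D$ to $\bar D$, and project it to $G$. Its closed subwalks are positive, since a negative closed walk contains a frustrated cycle. Erasing them leaves a path whose lift joins the same two literals.

The ends $v\in B_C$ and $v'\in B_{C'}$ of this path are deep, so it lies in $C\cap C'$. Since $v\in C'$, the split of $C'$ occurs on the branch of $v$, no later than the split of $C$. By symmetry the two splits are the same. Each component of $G[C\setminus B_C]$ has only one neighbor in $B_C$, so the path lies in $B_C$. Its lift therefore takes a true literal to a true literal, a contradiction.

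*Property 3.* Let $W$ be the ball of radius $\Delta/4$ around $u_0$ in $G'$. Any two of its vertices are within $\Delta/2$ in $G[W]$. Let $a^*$ be the deepest node with $W\subseteq C_{a^*}$. We claim that $\rho_{a^*}(u)\le\Delta$ for all $u\in W$.

This is clear if $W\not\subseteq U_{a^*}$. Otherwise $W$ lies in one component $C$ of $G[U_{a^*}]$ but in no child. So $C$ is split, and $W$ contains some $v\in B_C$. This vertex lies in $G'$ and hence is not deep. Thus $\rho_{a^*}(v)=\mathrm{dist}_G(v,V\setminus C)\le\Delta/2$, and the claim follows.

All intervals $\mathcal I(u)$ with $u\in W$ therefore lie on the path from the root to $a^*$. Since $|\rho_a(u)-\rho_a(u_0)|\le\Delta/4$ whenever these values are finite, they all contain the first node with $\rho_a(u_0)\le3\Delta/2$. For each $j$, the intervals of minimum level $j$ are thus covered by two of them. By Lemma 4, $a(u)$ takes at most $10r$ values for each level, and at most $10r^2$ in all.

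Each of these nodes has at most $r^2$ skeleton paths, and their domains contain $W$. Two centers chosen on one such path by vertices of $W$ are within $10.5\Delta$ in its domain. The path is shortest there and its marks are more than $\Delta$ apart, so at most $11$ marks are used. This gives at most $110r^4$ centers. ∎

## 4 Rounding algorithm

Call a set $S$ of literals *$\eta$-separated* if $\mathrm{dist}(S,\bar S)>\eta$. Call a measure $\mu$ on literals *symmetric* if $\mu(p)=\mu(\bar p)$ for all $p$.

### 4.1 Finding separated sets

The next lemma is a local form of the structure theorem of Arora, Rao and Vazirani [6]. It counts the vectors in one ball instead of all vectors. The proof adapts the argument by Gaussian maxima in the notes of Barak and Steurer [16]. Related refinements of [6] are known for bounded genus [17], for solutions covered by few balls [18], and under local growth bounds [19].

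**Lemma 6** *Let $H'$ be the literal graph of a signed graph with edge lengths. Let $\phi$ map its literals to unit vectors, with $\phi(\bar p)=-\phi(p)$. Suppose that on the ball of radius $\delta$ around any $p$, the map takes at most $N$ values, all within Euclidean distance $\epsilon=1/100$ of $\phi(p)$, where $N\ge2$. Put $K=\lceil\sqrt{2\ln N}\rceil$ and $\eta=\delta/K$. For any symmetric probability measure $\mu$, one can find in expected polynomial time an $\eta$-separated set $S$ with $\mu(S)\ge1/16$.*

PROOF Draw a standard Gaussian vector $g$ and put $\xi_p=\langle g,\phi(p)\rangle$. A *conflict* is a pair $(p,q)$ at distance at most $\eta$ with $\xi_p\le-1$ and $\xi_q\ge1$.

Scan the unordered pairs in a fixed order. Give each conflict the largest weight $\omega(p,q)$ that keeps the total weight at every literal at most its measure. The set $Z$ of saturated literals meets every conflict. Hence

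$$S=\{p:\xi_p\ge1\}\setminus(Z\cup\bar Z)$$

is $\eta$-separated. By symmetry, $\mu(S)\ge\mu\{p:\xi_p\ge1\}-\mu(Z)$.

Replacing $g$ by $-g$ reverses every conflict and keeps its weight. Therefore

$$\kappa(p):=\mathbb E\sum_q\omega(p,q)=\mathbb E\sum_q\omega(q,p).$$

Let $\tau=\sum_p\kappa(p)\le1$. Then $\mathbb E\,\mu(Z)\le2\tau$.

For $0\le j\le K$ define

$$M_j(p)=\max\{\xi_q-\xi_p:\mathrm{dist}(p,q)\le j\eta\},\qquad m_j(p)=\mathbb E\,M_j(p).$$

Each $M_j(p)$ is a maximum of at most $N$ linear forms in $g$, of norm at most $\epsilon$ and including the zero form. The standard bound on Gaussian maxima gives $0\le m_j(p)\le\epsilon K$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,M_j(p)\le\epsilon^2$, so $\mathbb E|M_j(p)-m_j(p)|\le\epsilon$.

For a conflict $(p,q)$ and $j<K$ we have $M_{j+1}(p)\ge M_j(q)+2$. Multiply by $\omega(p,q)$, sum, and take expectations. The total weight at each literal is at most its measure, so replacing $M$ by $m$ changes each side by at most $\epsilon$. This yields

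$$2\tau\le2\epsilon+\sum_p\kappa(p)\big(m_{j+1}(p)-m_j(p)\big).$$

Averaging over $j=0,\dots,K-1$ gives $2\tau\le3\epsilon$. Since $\Pr[\xi_p\ge1]>0.158$, we get $\mathbb E\,\mu(S)>1/8$. As $\mu(S)\le1/2$, a trial has $\mu(S)\ge1/16$ with probability at least $1/8$. Repeat until this happens. ∎

We now return to the input graph and a solution of (4). Give each edge $pq$ of $H$ the length $\ell(p,q)$. The two copies of an edge of $G$ get the same length, and $\mathrm{dist}_H(p,q)\ge\ell(p,q)$ for all literals.

**Lemma 7** *One can compute $\eta=\Omega(1/\sqrt{\log h})$, with $\eta\le1/2$, for which the following holds. Given any symmetric probability measure $\mu$, one can find in expected polynomial time an $\eta$-separated set $S$ in $H$ with $\mu(S)\ge1/50$.*

PROOF Put $\Delta=10^{-6}$. We will have $\eta<\Delta$, so deleting the edges longer than $\Delta$ does not affect which sets are $\eta$-separated.

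For $t=4,5,\dots$ in turn, subdivide each remaining edge into $r=2t^3$ equal parts and apply Theorem 5. Its assumptions hold, since a frustrated cycle lifts to a path from an original literal $p$ to $\bar p$, of length at least $\ell(p,\bar p)=1$. For some $t\le h+1$ we obtain $D$ and $\pi$. We work in this subdivided graph, give its new literals measure zero, and discard them from $S$ at the end.

For each center, fix an original vertex within distance $\Delta$ of it. For each $u$, fix a walk of length at most $6\Delta$ from $u$ to the original vertex fixed for $\pi(u)$. Lifted from a literal $p$ of $u$, this walk ends at an original literal $o(p)$. Put $\phi(p)=y_{o(p)}$, so that $\phi(\bar p)=-\phi(p)$.

Let $H'$ be the literal graph of $G'$. On a ball of radius $\delta=\Delta/4$ in $H'$, the map $\phi$ takes at most $N=220r^4$ values. If $q$ lies in the ball around $p$, then

$$\|\phi(p)-\phi(q)\|^2\le4\,\mathrm{dist}_H(o(p),o(q))\le4(12\Delta+\delta)=49\Delta<10^{-4}.$$

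So Lemma 6 applies to $H'$, with $\eta=\Delta/(4K)=\Omega(1/\sqrt{\log h})$ and $\eta\le\Delta/8$.

Let $D_\eta$ be the set of literals within distance $\eta$ of $D$. It is $\eta$-separated because $\Delta/2-2\eta\ge\eta$. If $\mu(D_\eta)\ge1/50$, return it.

Otherwise $H'$ has measure at least $24/25$. Lemma 6, applied to the normalized measure, gives a set $S_0$ that is $\eta$-separated in $H'$ and has $\mu(S_0)\ge3/50$. Return $S=S_0\setminus(D_\eta\cup\bar D_\eta)$, which has measure at least $1/50$. A path of length at most $\eta$ starting in $S$ cannot reach $D\cup\bar D$. It therefore stays in $H'$ and cannot end in $\bar S$. ∎

### 4.2 Rounding the SDP

The objective (4) pays only for the directed lengths $d$, which can be much smaller than $\ell$. This causes no loss, because Lemma 7 holds for every measure and makes no reference to the weights. As in [5], we combine a separated set with the potential $b$ and weight each round by the remaining SDP cost. Figure 1 gives the algorithm.

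---

**Input:** a function $\Phi$ of the form (3).

Solve (4), and compute $\eta$ by Lemma 7.

**While** some variable is unlabeled:

1. Call a term $(p,Q)$ *live* if $p$ is unlabeled. Let $\Lambda$ be the sum of $w_{p,Q}\,d(p,Q)$ over the live terms.
2. Form $\mu$ by placing mass $w_{p,Q}\,d(p,Q)/(2\Lambda)$ on each of $p$ and $\bar p$, for every live term. If $\Lambda=0$, let $\mu$ be uniform on the unlabeled literals.
3. Find $S$ by Lemma 7. Put $f(p)=\big(\frac\eta2-\mathrm{dist}_H(p,S)\big)^+-\big(\frac\eta2-\mathrm{dist}_H(p,\bar S)\big)^+$.
4. Choose $F\in\{b+f,\ b-f\}$ to maximize $\mu\{p:|F(p)|\ge\eta/2\}$.
5. A threshold $\alpha\in(0,\eta/2)$ *charges* a live term $(p,Q)$ if some $q\in Q$ has $F(p)>\alpha\ge F(q)$ or $F(p)\ge-\alpha>F(q)$. Choose $\alpha$ to minimize the total weight charged.
6. Make every unlabeled literal $p$ with $F(p)>\alpha$ true, and make $\bar p$ false.

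**Return** the labeling and the lower bound $\mathrm{SDP}$.

Figure 1: Rounding algorithm for MAP estimation.

---

**Theorem 8** *For every $\Phi$ of the form (3), the algorithm runs in expected polynomial time and returns a labeling with $\Phi(\mathbf x)\le O(\sqrt{\log h})\cdot\mathrm{SDP}$. In particular, for every binary pairwise MRF it gives a lower bound $L+\mathrm{SDP}\le E^*$ and a labeling with*

$$E(\mathbf x)-L\le O\big(\sqrt{\log h}\big)\cdot\mathrm{SDP}\le O\big(\sqrt{\log h}\big)\,(E^*-L).$$

PROOF We have $F(\bar p)=-F(p)$, so step 6 is consistent.

*Progress.* On $S\cup\bar S$ we have $|f|=\eta/2$, so at each such literal one of $|b+f|$ and $|b-f|$ is at least $\eta/2$. Since $\mu(S\cup\bar S)\ge2/50$, the round labels literals of measure at least $1/50$. Hence there are at most $n$ rounds, and each multiplies $\Lambda$ by at most $49/50$.

*Cost of a round.* The two summands of $f$ are 1-Lipschitz and have disjoint supports. If $f(p)>0>f(q)$, then

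$$f(p)-f(q)=\eta-\mathrm{dist}_H(p,S)-\mathrm{dist}_H(q,\bar S)\le\mathrm{dist}_H(p,q).$$

So $f$ is 1-Lipschitz. For a term $(p,Q)$ and $q\in Q$, the pair $pq$ is an edge of $H$, and therefore

$$F(p)-F(q)\le b(p)-b(q)+\ell(p,q)\le2d(p,Q).$$

The thresholds charging this term lie in two intervals of length at most $2d(p,Q)$. A uniformly random $\alpha$ charges it with probability at most $8d(p,Q)/\eta$. The best $\alpha$ thus charges weight at most $8\Lambda/\eta$. Over all rounds, the charged weight is at most $400\Lambda_0/\eta$, where $\Lambda_0$ is the second sum in (4).

*Every violated term is charged.* Suppose $p$ ends up true and some $q\in Q$ ends up false. Consider the first round that labels either of them. Both are unlabeled when it starts, so the term is live. If $p$ becomes true in this round, then $q$ does not, so $F(p)>\alpha\ge F(q)$. If $q$ becomes false, then $p$ does not, so $F(p)\ge-\alpha>F(q)$.

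*Node terms.* A literal becomes true only if $F(p)>0$, which forces $b(p)>-\eta/2\ge-1/4$. Its cost $c_p$ is then at most $4c_p(\frac12+b(p))$.

Altogether $\Phi(\mathbf x)\le(400/\eta)\,\mathrm{SDP}$. The statement for MRFs follows by taking $\Phi=E-L$. ∎

### 4.3 Higher order potentials

For a set $Q$ of literals, consider the potential that costs $w\ge0$ unless all literals of $Q$ have the same truth value. This is a signed form of the higher order Potts potential [20]. Add a variable $z$, with signed edges chosen so that $z_1$ is adjacent in $H$ to every literal of $Q$. The potential is then the minimum over $z$ of the sum of the terms $(z_1,Q)$ and $(z_0,\bar Q)$, each of weight $w$. So Theorem 8 covers these potentials, with $h$ measured in the graph that includes the new variables.

**Corollary 9** *Weighted Min 2CNF Deletion has a randomized $O(\sqrt{\log h})$ approximation, where $h$ refers to the signed graph with one edge for each clause on two variables. The same factor holds for finding a minimum weight vertex set meeting all frustrated cycles of a signed graph, and in particular for weighted odd cycle transversal.*

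PROOF A clause $\bar p\vee q$ is the term $(p,\{q\})$, and a unit clause is a node term.

For the second problem, create a variable for each edge $e=uv$. Give $u$ the literal $e_1$. Give $v$ the literal $e_1$ if $e$ is positive and $e_0$ if it is negative. Each vertex pays its weight unless all its literals agree.

The vertices that do not pay are labeled consistently by their common truth values, so they induce a balanced graph. Conversely, a consistent labeling of an induced subgraph gives edge labels under which none of its vertices pays. After a variable $z$ is added for each vertex, the signed graph of this model is a subdivision of the input graph. It therefore has the same $h$. ∎

## 5 Discussion and Conclusion

Theorem 8 strengthens the guarantee of [1] in three ways. It replaces $k$ by $h$, it reduces the factor to the square root of a logarithm, and it measures the error above $L$ instead of $\theta_{sym}$.

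The reference value cannot be raised further to the Bipartite Multi-cut bound. Given a monotone Not-All-Equal 3SAT instance with $s$ clauses, place a triangle of potentials $[x_i=x_j]$ on each clause. Each triangle is frustrated, so that bound is at least $s$. A labeling has energy $s$ exactly when it satisfies the instance. Achieving any finite factor above that bound is therefore NP-hard.

A factor $o(\sqrt{\log h})$ would improve the $O(\sqrt{\log n})$ guarantee of [5] on general graphs. According to a recent preprint [21], every absolute constant factor is NP-hard already for Min UnCut.

Our improvement concerns the approximation guarantee. The algorithm solves an SDP and its constants are large. We have not run experiments and do not claim the speed of the combinatorial algorithm of [1]. A flow-based algorithm with guarantee (2), and an extension to more than two labels, remain open.
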